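# Path-Dependent Equations with Fractional Noise: Rigidity and Parameter Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of a diffusion determines its generator but leaves open how the noise enters the equation. We show that fractional noise removes this ambiguity. Consider two equations whose coefficients are analytic functions of the truncated signature of the solution, driven by fractional Brownian motion with Hurst index $H\in(1/4,1)$, $H\ne1/2$. Suppose that the diffusion coefficient of one of them has constant rank along its solution near time zero. We prove that the solutions have the same law if and only if they coincide path by path after one constant rotation of the noise. In particular, the one-point motions of an analytic Hörmander system determine its flow. For elliptic linear signature equations of order $q$, finitely many coordinates of the expected signature, each with at most $2q+2$ spatial letters, determine the parameters up to this rotation, with Lipschitz stability. This gives global identifiability and a parametric rate for expected signature matching. The rigidity fails for Brownian motion, and it fails for the Riemann–Liouville process at every Hurst index.

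## 1. Introduction

An equation $dY_t=A(Y_t)dt+\sigma(Y_t)dB_t$, with $Y$ in $\mathbb R^m$ and $B$ in $\mathbb R^n$, specifies both a law on paths and a map from the noise to the path. Observed trajectories reveal only the law. The map is needed to say how the same noise would have acted from another initial state, or under an intervention.

For Brownian noise the law does not determine the map. The Stratonovich equations
$$dY=(1+Y^2)\circ dB\qquad\text{and}\qquad dY=(1-Y^2)\circ dB^1+2Y\circ dB^2\tag{1.1}$$
have the same generator, although they use different numbers of noises. Apart from a correction to the drift, the law sees the kernel $\sigma(y)\sigma(y')^\top$ only on the diagonal. The stochastic flow depends on the whole kernel [3].

We study this question for equations with memory in both the noise and the coefficients. A *signature equation* has the form
$$dY_t=A(\mathbf Y_t)\,dt+\sigma(\mathbf Y_t)\,dB_t,\qquad Y_0=0,\tag{1.2}$$
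where $\mathbf Y_t$ collects the iterated integrals of $(t,Y)$ up to some level $q$. It is *linear* if $A$ and $\sigma$ are linear, as in [10]. Path-independent equations are the case $q=1$.

Papavasiliou and Ladroue [15] proposed estimating a rough differential equation by matching expected signatures. Their method needs no generator, so it applies to fractional noise. Semnani, Guan, Robeva and Lee [16] extended it to linear signature equations. Assuming that a certain Jacobian is invertible, they prove that the matching equations eventually have a root near the true parameter. They also construct distinct parameters with identical solutions. Their work does not settle what the law determines, or whether finitely many signature coordinates determine the same information. We answer both questions for fractional Brownian motion, under rank conditions that generic parameters satisfy in the first case, and satisfy for $n\ge m$ in the second.

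**The Law Determines the Solution Map.** Our main result is Theorem 5.2.

**Theorem 1.1** (Informal). *Let $H\in(1/4,1)$, $H\neq1/2$. Take two signature equations with analytic coefficients, and suppose that $\sigma$ has constant rank along the first solution near time zero. Their solutions have the same law if and only if $Y'(B)=Y(OB)$ for a constant orthogonal matrix $O$.*

Thus the pathwise coincidences found in [16, Section 7] and constant rotations account for all non-identifiability. The equation may be degenerate. It may also have more noises than coordinates: the two equations in (1.1) have different laws for every such $H$. Corollary 5.3 shows that the one-point motions of an analytic Hörmander system determine its flow, with no rank assumption.

**Finitely Many Words Suffice.** Our second result is Theorem 6.2.

**Theorem 1.2** (Informal). *For elliptic linear signature equations of order $q$ with bounded parameters, the drift and the kernel $\sigma(\cdot)\sigma(\cdot)^\top$ are Lipschitz functions of finitely many coordinates of the expected signature. Each coordinate has at most $2q+2$ spatial letters. For short horizons, the truncation level depends only on $q$ and $H$.*

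This verifies the Jacobian hypothesis of [16, Theorem 5.11] for a suitable choice of words. It also excludes spurious solutions of the full matching system.

Earlier results concern other links between the data and the equation. The expected signature determines the law under growth conditions [7]. Power variations recover the size of the diffusion coefficient along a path [8]. Cai [4] identifies mixed fractional Gaussian models from low signature levels, and [1] treats inference for fractional diffusions. We know of no earlier result that recovers the solution map from the law.

Our proof starts from small-time expansions in the style of [2, 11]. The first order at which two equations differ gives a linear problem on fractional Wiener space. We solve most of it by letting several high-frequency waves interact, an idea borrowed from inverse problems [14]. The remaining terms are detected at time zero. A related loss of gauge freedom under nonlocality occurs in the fractional Calderón problem [6].

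Section 2 contains preliminaries. Section 3 derives the linear problem and Section 4 solves it. Sections 5 and 6 prove the two theorems. Section 7 gives a counterexample for other noise and states the limits of the results. Appendix A lists notation, and Appendix B proves the lemmas.

## 2. Preliminaries

Until Section 7, $H\in(1/4,1)\setminus\{1/2\}$ and $\nu=2H-1$. Thus $\nu>-1$ and $\nu\notin\mathbb Z$. We write $(\nu)_j=\nu(\nu+1)\cdots(\nu+j-1)$. Norms on tensors are Euclidean.

### 2.1. Signatures and Fractional Brownian Motion

The letter $0$ denotes time, and the other letters are *spatial*. A word $I$ has length $|I|$, has $\#I$ spatial letters, and has *weight*
$$\|I\|=(|I|-\#I)+H\,\#I .$$
For a path $Y$, the iterated integral of $(t,Y)$ over $[0,t]$ indexed by $I$ is $\mathbf Y^I_t$. Products of these coordinates are given by the shuffle product.

Let $B$ be an $n$-dimensional fractional Brownian motion and $X=(t,B)$. Fix $p$ slightly larger than $1/H$. We use three standard facts.

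- **(R1)** [9], [12, Chapter 15]. The path $X$ has a canonical geometric $p$-rough lift $\mathbf X$, whose law is invariant under orthogonal transformations of $B$. The family $(\mathbf X^J_t)_J$ has the law of $(t^{\|J\|}\mathbf X^J_1)_J$. The homogeneous $p$-variation norm $\|\mathbf X\|_{[0,t]}$ is $O(t^H)$ in every $L^k$. The support of $\mathbf X$ contains the lift of $(t,x)$ for every piecewise linear $x$. Shifting $B$ by a Cameron–Martin path of bounded variation acts on $\mathbf X$ by Young translation.
- **(R2)** [12, Chapters 10 and 11]. For smooth compactly supported vector fields and a driver of norm at most $1$, the step-$k$ Taylor expansion of the solution has error at most $C_k\|\mathbf X\|^{k+1}$. Each derivative of the flow is bounded by a constant.
- **(R3)** [5]. A bounded interval can be split into pieces on which $\|\mathbf X\|\le1$, with a number of pieces that has all exponential moments.

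### 2.2. Signature Equations

Let $A$ and $\sigma$ be real analytic on an open neighbourhood of the identity $\mathbf 1$ in the tensor algebra over $\mathbb R^{1+m}$, truncated at level $q\ge1$. As in [16], we interpret (1.2) as the rough differential equation
$$d\mathbf Y=\mathbf Y\otimes\big(dt,\;A(\mathbf Y)dt+\sigma(\mathbf Y)dB\big),\qquad \mathbf Y_0=\mathbf 1.\tag{2.1}$$
It has a unique solution until it leaves every compact subset of the domain. When comparing two equations, we increase $q$ and append zero columns to $\sigma$ so that they share $q$ and $n$.

**Definition 2.1.** The equation has *constant rank* if, almost surely, $\operatorname{rank}\sigma(\mathbf Y_t)=\operatorname{rank}\sigma(\mathbf 1)$ until $\mathbf Y$ exits some neighbourhood of $\mathbf 1$. It is *elliptic* if $\sigma(\mathbf 1)$ has rank $m$.

Constant rank holds whenever $\sigma(\mathbf 1)$ has rank $\min(m,n)$.

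**Definition 2.2.** Two equations have the *same local law* if their solutions, stopped on exiting some neighbourhood of $\mathbf 1$, have the same law as rough paths.

### 2.3. The Covariance Operator

Set
$$G_0(v)=H\operatorname{sgn}(v)|v|^{\nu},\qquad G_j(v)=\frac{v^jG_0(v)}{(\nu+1)_j},$$
so that $G_j'=G_{j-1}$. The covariance of $\dot B$ is the distribution $G_0'$. Let $\mathcal C_e$ be convolution with $v^eG_0'(v)$. Then
$$\mathcal C_eh=(\nu)_e\,G_{e-1}*h\qquad(e\ge1).\tag{2.2}$$
For $e\ge0$ and frequencies $\omega\neq0$, the Fourier multiplier of $\mathcal C_e$ is
$$c_H(\nu)_e\,(\mathrm i\omega)^{-e}|\omega|^{-\nu},\qquad c_H>0.\tag{2.3}$$

For $h\in C^1([0,1],\mathbb R^m)$, extended by zero, write $B(h)=\int_0^1h\cdot dB$. Its Cameron–Martin path is
$$x_t=\mathbb E[B_tB(h)]=(G_0*h)(t)-(G_0*h)(0),\qquad \dot x=\mathcal C_0h.\tag{2.4}$$
The map $h\mapsto x$ is continuous from $C^1$ to $W^{1,1}$, because $G_0$ is locally integrable.

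For a polynomial $g$, define
$$D_cg(s)=\sum_j\frac{g^{(j)}(c)}{(\nu+1)_j}(s-c)^j .$$
The operator $D_c$ is invertible. Repeated integration by parts gives
$$\int_0^tg(v)\dot x_v\,dv=\int_0^1\big[G_0(s)D_0g(s)+G_0(t-s)D_tg(s)\big]h_s\,ds.\tag{2.5}$$

**Lemma 2.3.** *Let $L_1,\dots,L_k$ be pairwise non-proportional, nonconstant real affine functions. On any nonempty open set where none of them vanishes, products $\prod_{j\in S}|L_j|^{\pm\nu}$ with distinct sets $S$ are linearly independent over the rational functions.*

*Proof.* See Appendix B. ∎

## 3. Expected Signatures as Polynomials in the Noise Kernel

### 3.1. Formal Solutions

We work with formal series $\sum c_I\mathbf Y^I$ and $\sum c_J\mathbf X^J$. They are multiplied by the shuffle rule, and integration against $dX^j$ appends the letter $j$. Taylor expansion at $\mathbf 1$ turns an analytic function of the truncated signature into such a series.

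A *formal equation* is a pair
$$A=\sum_Ia_I\mathbf Y^I,\qquad \sigma=\sum_I\sigma_I\mathbf Y^I,\qquad a_I\in\mathbb R^m,\quad\sigma_I\in\mathbb R^{m\times n}.$$
Its *formal solution* $\Phi\mathbf Y^I=\sum_Jc^I_J\mathbf X^J$ is defined by $\Phi\mathbf Y^\emptyset=1$ and
$$\Phi\mathbf Y^{I0}=\int\Phi\mathbf Y^I\,dt,\qquad \Phi\mathbf Y^{Ii}=\int\Phi\mathbf Y^I\,\big(\Phi A^i\,dt+\Phi\sigma^i\,dB\big).$$
Induction on $|J|$ determines each $c^I_J$ as a polynomial in finitely many coefficients, with $c^I_J=0$ for $|J|<|I|$. Hence $\Phi$ extends to series. It respects products and integrals by the Leibniz rule.

Give $a_I$ the weight $\|I\|+1-H$ and $\sigma_I$ the weight $\|I\|$. The same induction shows that $c^I_J$ is homogeneous of weight $\|J\|-\|I\|$. Define
$$\mathcal E\Big(\sum_Jc_J\mathbf X^J\Big)=\sum_Jc_J\,\mathbb E[\mathbf X_1^J]\,t^{\|J\|}.$$
We call $\mathcal E\Phi$ the *formal expected signature*.

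**Lemma 3.1.**

1. *Let $g$ be a function of a truncated signature, analytic near $\mathbf 1$, and let $\tau$ be the exit time of that truncated signature from a small ball. Then $\mathcal E\Phi g$ is the asymptotic expansion of $\mathbb Eg(\mathbf Y_{t\wedge\tau})$ as $t\to0$.*
2. *If $c$ is a nonzero real series in $\mathbf X$, then $\mathcal E(c^2)\ne0$.*

*Proof.* See Appendix B. ∎

Set $K_{IJ}=\sigma_I\sigma_J^\top$, which has weight $\|I\|+\|J\|$, and write $\vartheta=(a,K)$. Only finitely many variables lie below any given weight. The only ones of weight zero are the entries of $\Sigma=K_{\emptyset\emptyset}$.

**Proposition 3.2.** *There are polynomials $Q^I_w$, homogeneous of weight $w$ and independent of $n$, such that*
$$\mathcal E\Phi\mathbf Y^I=t^{\|I\|}\sum_{w\ge0}Q_w^I(\vartheta)\,t^w.$$

*Proof.* By (R1), each coefficient on the left is a polynomial in $(a,\sigma)$ that is invariant under $\sigma\mapsto\sigma O$. Polynomial $O(n)$-invariants of vectors are polynomials in their inner products [17]. For large $n$, the finitely many inner products involved are algebraically independent, so the polynomial is unique. It also serves for smaller $n$, because zero columns do not change the solution. ∎

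### 3.2. The Linearization

Let $\vartheta_\Sigma$ be the point with $K_{\emptyset\emptyset}=\Sigma$ and all other variables zero. A *perturbation* is a finitely supported family $(\beta,\kappa)$ with $\beta_I\in\mathbb R^m$ and $\kappa_{IJ}=\kappa_{JI}^\top\in\mathbb R^{m\times m}$. For a finite combination $F$ of signature coordinates, define $Q_w^F$ by linearity and set
$$\mathcal L_\Sigma(\beta,\kappa)F=\sum_w dQ_w^F(\vartheta_\Sigma)[\beta,\kappa].$$
The sum is finite, since $dQ^F_w(\vartheta_\Sigma)$ involves only variables of weight $w$.

If $h$ is a polynomial of degree at most $d$, then $Y(h)^k=(\int h\cdot dY)^k$ is a combination of words with $k$ spatial letters and length at most $k(d+1)$.

Assign to $\beta_I$ the *degree* $\#I+1$, and to $\kappa_{IJ}$ the degree $\#I+\#J+2$. For a perturbation whose coefficients all have degree $r$, define
$$\mathcal H(h)=\sum_I\int_0^1h\cdot\beta_I\,\mathbf x^I\,dt+\frac12\sum_{I,J,i,j}\kappa^{ij}_{IJ}\,\mathbb E\Big[\int_0^1h^i\mathbf x^I\,d\tilde B\int_0^1h^j\mathbf x^J\,d\tilde B\Big].\tag{3.1}$$
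Here $x$ is given by (2.4), $\mathbf x$ is the signature of $(t,x)$, and $\tilde B$ is a scalar fractional Brownian motion. The form $\mathcal H$ is homogeneous of degree $r$ in $h$ and continuous on $C^1$.

**Proposition 3.3.** *Let $r$ be the largest degree of a nonzero coefficient of $(\beta,\kappa)$, and form $\mathcal H$ from the coefficients of degree $r$. Let $h$ be a polynomial. If $\mathcal L_{\mathrm{Id}}(\beta,\kappa)$ annihilates $Y(h)^k$ for all $k\le r$, then $\mathcal H(h)=0$.*

*Proof.* The direction $(\beta,0)$ is realized to first order in $\eta$ by $dY=dB+\eta\beta(\mathbf Y)dt$. The direction $\kappa_{IJ}=\alpha_I\alpha_J^\top$, with $\alpha_I\in\mathbb R^m$, is realized to first order in $\eta^2$ by
$$dY=dB+\eta\,\alpha(\mathbf Y)\,d\tilde B,$$
where $\tilde B$ is independent of $B$. These directions span all perturbations.

In the second case, $Y(h)=B(h)+\eta U_1+\eta^2U_2+\cdots$, with $U_1=\int h\cdot\alpha(\mathbf X)d\tilde B$. The term $U_2$ is obtained from $U_1$ by replacing one $dB^i$ with $\alpha^i(\mathbf X)d\tilde B$, in all possible ways. Both $U_1^2$ and $U_2$ are linear in $\kappa$, and we extend them linearly to all $\kappa$. Thus, for every polynomial $f$,
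$$\mathcal L_{\mathrm{Id}}(\beta,\kappa)f(Y(h))=\mathbb E\Big[f'(B(h))\Big(\int h\cdot\beta(\mathbf X)dt+U_2\Big)+\tfrac12f''(B(h))\,U_1^2\Big].\tag{3.2}$$
The words in $\int h\cdot\beta\,dt$, $U_1^2$ and $U_2$ contain at most $r-1$, $r-2$ and $r-3$ letters from $B$, respectively.

Let $f_k(y)$ be the coefficient of $z^k$ in $\exp(zy-\tfrac12z^2\,\mathbb EB(h)^2)$. Then $f_k'=f_{k-1}$. For a signature polynomial $U$, the Cameron–Martin theorem identifies $\mathbb E[f_k(B(h))U]$ with the coefficient of $z^k$ in $\mathbb E\,U(B+zx,\tilde B)$.

By (R1), a word with fewer than $k$ letters from $B$ contributes nothing to this coefficient. A word with exactly $k$ such letters contributes its expectation with $B$ replaced by $x$. Taking $f=f_r$ in (3.2) therefore gives $\mathcal H(h)$. ∎

## 4. Injectivity of the Linearization

In this section $h\in C_c^\infty((0,1),\mathbb R^m)$, so $x$ is smooth.

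### 4.1. High Frequencies

A word is *reduced* if it does not begin with $0$. In particular, the empty word is reduced. The products $t^k\mathbf x^I_t$ with $I$ reduced form a basis of the signature polynomials. Indeed, the shuffle of $0^k$ with $I$ equals $0^kI$ plus words with fewer initial zeros.

In this basis, and expanding polynomials in $s$ around $t$, we can write (3.1) as
$$\mathcal H(h)=\sum_I\int h\cdot\beta_I(t)\,\mathbf x^I\,dt+\frac12\sum_{I,J,e}\int\mathbf x^I\,h^\top\kappa_{IJe}(t)\,\mathcal C_e(\mathbf x^Jh)\,dt.\tag{4.1}$$
The words are now reduced, and the coefficients are polynomials in $t$. They determine the original perturbation. The kernel
$$\sum_{I,J,e}\kappa_{IJe}(t)(t-s)^e\,\mathbf x^I_t\,\mathbf x^J_s\tag{4.2}$$
is *symmetric*, meaning that exchanging $s$ and $t$ transposes it.

**Definition 4.1.** A form of degree $r$ is *negligible* if its complex multilinear polarization is $O(\lambda^{-\infty})$, as $\lambda\to\infty$, on every tuple of *wave packets*
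$$h_l(t)=c_l\,\chi(t)\,e^{\mathrm i\lambda\omega_lt},\qquad l=1,\dots,r.$$
Here $c_l\in\mathbb R^m$, $\chi\in C_c^\infty(0,1)$ and $\sum_l\omega_l=0$, and no nonempty proper subsum of the $\omega_l$ vanishes.

**Lemma 4.2.** *Let $r\ge3$ and let*
$$\mathcal G(h)=\sum_{\#I=r-1}\int h\cdot\gamma_I(t)\,d\mathbf x^I+\frac12\sum_{\#I+\#J=r-2,\ e\ge0}\int\mathbf x^I\,h^\top\kappa_{IJe}(t)\,\mathcal C_e(\mathbf x^Jh)\,dt .$$
*Suppose the sums are finite and run over nonempty reduced words, the coefficients are polynomials, and (4.2) is symmetric. If $\mathcal G$ is negligible, then all its coefficients vanish.*

*Proof.* See Appendix B. ∎

### 4.2. The Initial Time

High frequencies alone do not separate the drift from the terms of (4.1) in which one word is empty. For these we use the term $G_0(s)$ in (2.5). In degree three we also need the following algebraic fact.

**Lemma 4.3.** *On polynomials in $t_1,t_2,t_3$, let $D_{ij}$ be the operator $D_{t_i}$ acting in the variable $t_j$. If*
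$$D_{ij}b_i+D_{ji}b_j=0\qquad\text{for all }i\ne j,$$
*then $b_1=b_2=b_3=0$.*

*Proof.* See Appendix B. ∎

**Theorem 4.4.** *Let all coefficients of $(\beta,\kappa)$ have degree $r$. If $\mathcal H(h)=0$ for every $h\in C_c^\infty((0,1),\mathbb R^m)$, then $(\beta,\kappa)=0$.*

*Proof.* If $r=1$, then $\kappa=0$ and $\beta$ is a polynomial in $t$, so the claim is immediate.

*Degree two.* There are matrix polynomials $b$ and $k$ such that the drift term is $\int_0^tb(t,v)\dot x_v\,dv$ and the kernel (4.2) is $k(t,s)$. They determine the perturbation. By (2.5), the polarization of $\mathcal H$ has, for $s\ne t$, the kernel
$$G_0(s)D_0b(t,s)+G_0(t)D_0b(s,t)^\top+G_0(t-s)\big(D_tb(t,s)-D_sb(s,t)^\top\big)+H\nu|t-s|^{\nu-1}k(t,s).$$
Each $D$ acts on the second argument. This kernel vanishes. Lemma 2.3, applied to $s$, $t$ and $t-s$, gives $D_0b=0$. Hence $b=0$, and then $k=0$.

*Reduction for $r\ge3$.* Put $\alpha_e=\sum_I\kappa_{I\emptyset e}(t)\mathbf x^I$. By symmetry, the terms of (4.1) containing an empty word add up to
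$$\sum_e\int h^\top\alpha_e\,\mathcal C_eh\,dt .$$
We have $\mathcal C_0h=\dot x$. For $e\ge1$, Taylor's formula and (2.2) give
$$\frac{\mathcal C_eh(t)}{(\nu)_e}=\int_0^t\frac{(t-s)^{e-1}}{(e-1)!}\,dx_s+\sum_{j<e}\frac{t^{e-1-j}}{(e-1-j)!}\,(G_j*h)(0).$$
The first term is a vector of signature coordinates. Moreover, $(G_j*h)(0)$ is a nonzero multiple of
$$\ell_j(h)=\int_0^1u^{\nu+j}h_u\,du .$$
Consequently,
$$\mathcal H(h)=\mathcal G(h)+\sum_j\Big(\int h^\top b_j\,dt\Big)\ell_j(h),\tag{4.3}$$
with $\mathcal G$ as in Lemma 4.2. Each $b_j$ is a nonzero multiple of $\alpha_{j+1}$, plus polynomial multiples of the $\alpha_e$ with $e>j+1$.

Each $\ell_j$ is $O(\lambda^{-\infty})$ on a wave packet, while the other factors grow at most polynomially. So $\mathcal G$ is negligible, and its coefficients vanish by Lemma 4.2. The sum in (4.3) therefore vanishes identically.

It remains to show that every $b_j$ is zero. This gives $\alpha_e=0$ for $e\ge1$. The coefficients of $\mathcal G$ are then those of $\beta$ (on words ending in $0$), those of $\alpha_0$ (on words ending in a spatial letter), and the rest of $\kappa$. So they all vanish.

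*Degree at least four.* Polarize the sum in (4.3) with one fixed function $h_0$ and $r-1$ wave packets. The terms in which $\ell_j$ acts on a wave packet are $O(\lambda^{-\infty})$. Hence the form
$$h\mapsto\int h^\top\sum_jb_j\,\ell_j(h_0)\,dt$$
is negligible. Its degree is $r-1\ge3$, so Lemma 4.2 gives $\sum_jb_j\ell_j(h_0)=0$. The functionals $\ell_j$ are linearly independent, so every $b_j$ is zero.

*Degree three.* The $b_j$ are linear in $x$. They are encoded by polynomials $b^{ijk}(t,v,u)$ satisfying
$$\sum_{i,j,k}\int_0^1\!\!\int_0^1\!\!\int_0^t b^{ijk}(t,v,u)\;h^i_t\;\dot x^j_v\;u^\nu h^k_u\;dv\,du\,dt=0 .$$
By (2.5), this cubic form has the kernel
$$u^\nu G_0(s)\,D_0^{(2)}b(t,s,u)+u^\nu G_0(t-s)\,D_t^{(2)}b(t,s,u),$$
where the superscript names the argument on which $D$ acts. The symmetrization of this kernel is zero. Here, and below, permutations move each index together with its variable.

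Lemma 2.3 separates the factors $u^\nu s^\nu$ and $u^\nu|t-s|^\nu$ from each other and from their distinct permutations. Since $G_0$ is odd, we obtain two conditions:

- $D_0^{(2)}b$ is antisymmetric in its last two arguments;
- $D_t^{(2)}b$ is symmetric in its first two arguments.

Write $b=D_0^{(3)}\tilde b$. The invertible operator $D_0^{(2)}D_0^{(3)}$ commutes with exchanging the last two arguments, so $\tilde b$ is antisymmetric in them. The operator $D_0^{(3)}$ does not touch the first two arguments, so $D_t^{(2)}\tilde b$ is symmetric in them.

Fix indices $\iota_1,\iota_2,\iota_3$. For each cyclic permutation $(i,j,k)$ of $(1,2,3)$, set $\tilde b_i=\tilde b^{\iota_i\iota_j\iota_k}(t_i,t_j,t_k)$. The two symmetries say that $D_{ij}\tilde b_i=-D_{ji}\tilde b_j$. Lemma 4.3 gives $\tilde b=0$. ∎

**Corollary 4.5.** *For every positive definite $\Sigma$, the map $\mathcal L_\Sigma$ is injective. Moreover, there is $d=d(q,H)$ with the following property. A perturbation supported on words of length at most $q$ vanishes if $\mathcal L_\Sigma(\beta,\kappa)$ annihilates $Y(h)^k$ for all $k\le2q+2$ and all polynomials $h$ of degree at most $d$.*

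*Proof.* The change of variables $Y\mapsto\Sigma^{-1/2}Y$ reduces both claims to $\Sigma=\mathrm{Id}$. The first follows from Proposition 3.3, Theorem 4.4 and the density of polynomials in $C^1$.

For the second, all degrees are at most $2q+2$. Fix $m,r\le2q+2$, and consider the perturbations of degree $r$ for which $\mathcal H$ vanishes on polynomials of degree at most $d$. As $d$ grows, these finite-dimensional spaces decrease to zero. Hence one $d$ makes all of them zero.

The same $d$ works for larger $m$. A coefficient of degree $r$ involves at most $r$ spatial indices. Restricting $h$ to the corresponding coordinates retains exactly the coefficients that use only those indices. ∎

## 5. Identifiability from the Law

**Proposition 5.1.** *Suppose two formal equations have the same formal expected signature and $\sigma_\emptyset$ has rank $m$. Then there is $O\in O(n)$ such that $a'_I=a_I$ and $\sigma'_I=\sigma_IO$ for all $I$.*

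*Proof.* Since $Q_0^{ij}+Q_0^{ji}=\Sigma^{ij}$, we have $\Sigma=\Sigma'$. Suppose $\vartheta\ne\vartheta'$. Let $w>0$ be the least weight at which they differ, and let $(\beta,\kappa)$ be their difference at that weight.

The polynomial $Q^I_w$ is linear in the variables of weight $w$, with coefficients depending on $\Sigma$, plus a polynomial in variables of lower weight. Therefore
$$0=Q^I_w(\vartheta)-Q^I_w(\vartheta')=\mathcal L_\Sigma(\beta,\kappa)\mathbf Y^I\qquad\text{for all }I.$$
This contradicts Corollary 4.5, so $\vartheta=\vartheta'$. Two families of vectors in $\mathbb R^n$ with the same inner products differ by an orthogonal map. ∎

**Theorem 5.2.** *Consider two signature equations with analytic coefficients, the first of constant rank. The following are equivalent.*

1. *They have the same local law.*
2. *They have the same formal expected signature.*
3. *There is $O\in O(n)$ such that, almost surely, $Y'(B)=Y(OB)$ as rough paths for as long as both solutions exist.*

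*If the first equation is elliptic, these conditions hold if and only if there is $O\in O(n)$ with $a_I'=a_I$ and $\sigma_I'=\sigma_IO$ for all $I$.*

*Proof.* Condition (3) implies (1) by (R1), and (1) implies (2) by Lemma 3.1. Assume (2).

For any series $g$, Lemma 3.1 shows that $\Phi g=0$ if and only if $\mathcal E\Phi(g^2)=0$. Hence
$$\ker\Phi=\ker\Phi'.\tag{5.1}$$

Split the coordinates as $Y=(U,Z)$, so that the rows $\sigma^U(\mathbf 1)$ form a basis of the row space of $\sigma(\mathbf 1)$. The function
$$C=\sigma^Z(\sigma^U)^\top\big(\sigma^U(\sigma^U)^\top\big)^{-1}$$
is analytic near $\mathbf 1$. By constant rank, $\sigma^Z-C\sigma^U$ vanishes along the stopped solution. By Lemma 3.1 its entries lie in $\ker\Phi$. The first formal solution therefore satisfies
$$dZ=(A^Z-CA^U)(\mathbf Y)\,dt+C(\mathbf Y)\,dU .$$

Solve this equation formally with driver $(t,U)$. By uniqueness, each $\mathbf Y^I$ equals, modulo $\ker\Phi$, a series $\psi^I$ in the signature of $(t,U)$. By (5.1), the same relations hold for the second equation.

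Substituting the $\psi^I$ into the coefficients gives two formal equations for $U$ alone. They have the same formal expected signature, and the first is elliptic. Proposition 5.1 supplies $O$. (If $U$ has no coordinates, take $O=\mathrm{Id}$.) After replacing $\sigma$ by $\sigma O$, the maps $\Phi$ and $\Phi'$ agree on the signature of $(t,U)$. Through the $\psi^I$, they agree on all words.

Finally, run the two equations (2.1) together with the same driver, and let $W_0,\dots,W_n$ be the vector fields of this joint system. Let $\mathcal Z$ be the set where $\mathbf y-\mathbf y'$ and all its iterated derivatives along the $W_j$ vanish. This set is closed in the domain. It contains $(\mathbf 1,\mathbf 1)$, because the derivatives there are the coefficients of $\Phi-\Phi'$.

By analyticity, $\mathcal Z$ is invariant under the flow of every constant linear combination of the $W_j$. So the two solutions agree for piecewise linear drivers. By continuity of the solution map, they agree as rough paths for geometric rough drivers. This proves (3). The elliptic statement follows from Proposition 5.1. ∎

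**Corollary 5.3.** *Let $V_0,\dots,V_n$ and $V_0',\dots,V_n'$ be analytic vector fields on a connected open subset of $\mathbb R^m$. Suppose the Lie algebra generated by the first family has full rank at some point. Suppose also that the equations*
$$dY=V_0(Y)dt+\sum_jV_j(Y)dB^j,\qquad dY=V'_0(Y)dt+\sum_jV'_j(Y)dB^j$$
*have the same local law from every starting point. Then $V_0'=V_0$ and $(V_1',\dots,V_n')=(V_1,\dots,V_n)O$ for a constant $O\in O(n)$. In particular, the two flows have the same law.*

*Proof.* By analyticity, there is a point at which the Lie algebra has full rank and $(V_1,\dots,V_n)$ has its maximal rank. The equation started there has constant rank.

After a rotation, the proof of Theorem 5.2 gives $\Phi=\Phi'$. Comparing the integrands of $dX^j$ shows that $V_j-V_j'$ lies in $\ker\Phi$. Thus all its iterated derivatives along $V_0,\dots,V_n$ vanish at the point. Since the Lie brackets span, its Taylor series is zero. By analyticity it vanishes everywhere. ∎

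**Remark 5.4.** If $\sigma(\mathbf 1)\ne0$, the Hurst index is identified too, since $\mathbb E|Y_{t\wedge\tau}|^2$ has exact order $t^{2H}$. For a competitor with index $H'$, the order is $t^{2H'}$ if $\sigma'(\mathbf 1)\neq0$, and $O(t^2)$ otherwise.

## 6. Expected Signature Matching

We now take linear equations of order $q$, with parameters $\theta=(a_I,\sigma_I)_{|I|\le q}$. To prevent explosion, multiply $A$ and $\sigma$ by a fixed smooth, compactly supported function that equals $1$ near $\mathbf 1$. For $\xi\in(0,\infty]$, let $E_\xi$ be the event that $\mathbf X$, restricted to $[0,T]$, is within $p$-variation distance $\xi$ of the trivial path. Set
$$P^I_T(\theta)=\mathbb E\big[\mathbf Y^I_{\theta,T}\,1_{E_\xi}\big].$$
For small $\xi$ the cutoff is inactive on $E_\xi$, and $P_T$ is the restricted expected signature of [16]. For $\xi=\infty$, estimating $P_T$ requires no knowledge of the noise sample.

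Let $\Theta_R=\{|a|\le R,\ |\sigma|\le R\}$. Let $\Theta_R^+$ be its subset where $\sigma_\emptyset\sigma_\emptyset^\top\ge R^{-1}\mathrm{Id}$. Let
$$\mathcal W_N=\{I:\ |I|\le N,\ \#I\le2q+2\}.$$
Recall that $\vartheta(\theta)=\vartheta(\theta')$ exactly when the two parameters differ by a rotation of the noise.

### 6.1. Stability

**Lemma 6.1.** *Let $f$ be a $C^2$ function on $\Theta_R$ with $f(a,\sigma O)=f(a,\sigma)$ for all $O\in O(n)$. Then*
$$|f(\theta)-f(\theta')|\le C\,\|f\|_{C^2}\,|\vartheta(\theta)-\vartheta(\theta')|,$$
*where $C$ depends only on the dimensions.*

*Proof.* See Appendix B. ∎

**Theorem 6.2.** *There is $N=N(q,H)$ such that, for all $m,n,R,\xi$, all sufficiently small $T>0$, and some $C<\infty$,*
$$|\vartheta(\theta)-\vartheta(\theta')|\le C\max_{I\in\mathcal W_N}\big|P_T^I(\theta)-P^I_T(\theta')\big|\qquad(\theta\in\Theta^+_R,\ \theta'\in\Theta_R).\tag{6.1}$$
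*If $\xi=\infty$, then (6.1) holds for every $T>0$, with $N$ allowed to depend on $T$ and on the model.*

*Proof.* Take $d$ from Corollary 4.5 and $N=(2q+2)(d+1)$. Let $F$ be a finite vector of functionals $Y(h)^k$ spanning those in that corollary. Let $F_T$ be $F$ evaluated on the rescaled path $T^{-H}Y_{T\cdot}$. Its entries are combinations of the coordinates $\mathbf Y_T^I$ with $I\in\mathcal W_N$.

Let $\vartheta_T$ be obtained from $\vartheta$ by multiplying each variable of weight $w$ by $T^w$. All these weights are at most $2q$. With $Q=\sum_{w\le2q+1}Q^F_w$, we claim that
$$\mathbb E[F_T1_{E_\xi}]=Q(\vartheta_T)+R_T(\theta),\qquad \|R_T\|_{C^2(\Theta_R)}=O(T^{2q+1}).\tag{6.2}$$

To see this, note that the signature and its first two derivatives in $\theta$ solve a rough equation with smooth vector fields. Its Taylor coefficients are the $c^I_J$ and their derivatives. When $\|\mathbf X\|_{[0,T]}$ is below a small constant, (R2) applies to any order, uniformly in $\theta$. The complementary event has probability $O(T^\infty)$.

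On that event we need only moment bounds. The level-$q$ solution stays in a fixed compact set on bounded time intervals. Treat $\theta$ as a constant state variable and compose the flow bounds of (R2) over the pieces in (R3). This bounds every moment of $\sup_t|\partial_\theta^\alpha Y_t|$ for $|\alpha|\le2$. After integration by parts, $F_T$ is a polynomial in integrals of $Y$ against finite measures. Together with Proposition 3.2, this proves (6.2).

The remainder $R_T$ is rotation invariant. By Lemma 6.1,
$$|R_T(\theta)-R_T(\theta')|\le CT^{2q+1}|\vartheta-\vartheta'|\le CT\,|\vartheta_T-\vartheta'_T|.$$

It now suffices to show that $|Q(\vartheta_T)-Q(\vartheta_T')|\ge c|\vartheta_T-\vartheta'_T|$, with $c$ independent of small $T$. The matrices $\Sigma$ arising from $\Theta_R^+$ form a compact set, and $dQ(\vartheta_\Sigma)$ is injective by Corollary 4.5. So the bound holds on balls of some fixed radius $\delta$ around the points $\vartheta_\Sigma$. As $T\to0$, we have $\vartheta_T\to\vartheta_\Sigma$ and $\vartheta'_T\to\vartheta_{\Sigma'}$ uniformly. This settles the case $|\Sigma-\Sigma'|\le\delta/2$.

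In the other case, $|Q(\vartheta_T)-Q(\vartheta_T')|$ is bounded below, because $\Sigma$ is a linear function of $Q(\vartheta_\Sigma)$. Since $|\vartheta_T-\vartheta_T'|$ is bounded above, the bound holds again. This proves the first assertion, using only the functionals $F_T$.

Now let $\xi=\infty$ and let $T$ be arbitrary. Fix a small $T_0\le T$. Each entry of $F_{T_0}$ has the form $(\int Y\cdot d\mu)^k$ for a finite vector measure $\mu$ on $[0,T]$. Approximate $\mu$ weakly by measures with polynomial densities and bounded mass. The resulting functionals are combinations of coordinates of $\mathbf Y_T$ with $k$ spatial letters.

The moments $\mathbb E[Y_{t_1}\otimes\cdots\otimes Y_{t_k}]$ and their first two derivatives in $\theta$ are jointly continuous in the times and in $\theta$. Hence the expectations converge in $C^2(\Theta_R)$. By Lemma 6.1, a sufficiently close approximation preserves the stability bound. ∎

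**Remark 6.3.** For $\xi<\infty$, the first assertion extends to other rotation-invariant geometric rough drivers. It suffices that the rough path norms of $T^{-H}B_{T\cdot}$ have uniformly bounded moments, and that its time-augmented expected signature converges to that of fractional Brownian motion. The leading term in (6.2) then changes by an invariant polynomial in the rescaled parameters, whose coefficients tend to zero. By Lemma 6.1 this contributes $o(1)|\vartheta_T-\vartheta'_T|$.

### 6.2. Consistency

**Corollary 6.4.** *In the setting of Theorem 6.2, write $P=(P_T^I)_{I\in\mathcal W_N}$ and let $\theta_0\in\Theta^+_R$.*

1. *Let $\widehat P$ be the empirical version of $P(\theta_0)$ from $M$ independent trajectories. Let $\widetilde P$ be continuous, with $\sup_{\Theta_R}|\widetilde P-P|\le\varepsilon$. Every measurable minimizer $\hat\theta$ of $|\widetilde P-\widehat P|$ over $\Theta_R$ satisfies*
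$$\mathbb E\,|\vartheta(\hat\theta)-\vartheta(\theta_0)|\le C\,(M^{-1/2}+\varepsilon).$$
2. *Let $\theta_0$ be interior to $\Theta_R$, and take a $k$-dimensional affine submodel on which $\vartheta$ is an immersion at $\theta_0$. Then some $k$ words in $\mathcal W_N$ give an invertible Jacobian at $\theta_0$.*

*Proof.* Minimality gives $|P(\hat\theta)-P(\theta_0)|\le2|\widehat P-P(\theta_0)|+2\varepsilon$. The signature coordinates have finite variance, so (6.1) gives (1). Differentiating (6.1) shows that the Jacobian of $P$ on the submodel has rank $k$, which gives (2). ∎

For small $\xi$, one may take for $\widetilde P$ the Picard polynomials of [16], computed at level $N$. Their error decays geometrically in the number of iterations.

## 7. Non-identifiability for Riemann–Liouville Noise

Example (1.1) shows that Theorem 5.2 fails at $H=1/2$. The theorem also depends on more than the high-frequency behaviour of the noise. Let $W$ be a complex Brownian motion, put $\alpha=H-\frac12$, and define the planar Riemann–Liouville process
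$$Z_t=\int_0^t(t-s)^\alpha\,dW_s .$$

**Proposition 7.1.** *For every $H\in(0,1)$, the two elliptic analytic equations*
$$dY^\pm=\frac{\alpha Y^\pm\,dt+dZ}{t\pm\mathrm i},\qquad Y_0^\pm=0,$$
*have solutions with the same law. Their diffusion coefficients do not differ by a constant orthogonal map.*

*Proof.* Define $Y^\pm_t=\int_0^t(t-s)^\alpha(s\pm\mathrm i)^{-1}dW_s$. Writing $t\pm\mathrm i=(t-s)+(s\pm\mathrm i)$ gives
$$(t\pm\mathrm i)Y_t^\pm=(\alpha+1)\int_0^tY_s^\pm\,ds+Z_t,$$
which is the stated equation after integration by parts. The laws agree because $|s+\mathrm i|=|s-\mathrm i|$. The ratio $(t+\mathrm i)/(t-\mathrm i)$ is not constant. ∎

With fractional Brownian motion in place of $Z$ and $H\in(1/4,1)\setminus\{1/2\}$, the two laws differ by Theorem 5.2.

Our results have two limits. Theorem 5.2 does not cover a single starting point at which the rank of $\sigma$ drops, as in the scalar experiment of [16]. In Theorem 6.2 the number of spatial letters is explicit, but the proof gives no explicit bound on the number of time letters.

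## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $m,n,q$ | state dimension, noise dimension, signature order |
| $\nu$ | $2H-1$ |
| $\#I$, $\lVert I\rVert$ | number of spatial letters, weight |
| $\mathcal C_e$, $D_c$ | operators of Section 2.3 |
| $\Phi$, $\mathcal E$ | formal solution, formal expectation |
| $\vartheta=(a,K)$ | drift coefficients and $K_{IJ}=\sigma_I\sigma_J^\top$ |
| $\mathcal L_\Sigma$, $\mathcal H$ | linearization and its top-degree form |

## Appendix B. Proofs of the Lemmas

**Proof of Lemma 2.3.** Continue a linear relation analytically around the complex hyperplane $L_j=0$. This multiplies $|L_j|^{\pm\nu}$ by $e^{\pm2\pi\mathrm i\nu}\ne1$. It fixes the other factors and all rational functions. Terms with distinct sets $S$ thus lie in distinct joint eigenspaces, so each term vanishes. ∎

**Proof of Lemma 3.1.** (1) Let $V_j$ be the vector fields of (2.1), at a sufficiently high level. The chain rule for $\Phi$ shows that the coefficient of $\mathbf X^{j_1\cdots j_k}$ in $\Phi g$ is $V_{j_1}\cdots V_{j_k}g(\mathbf 1)$. When $\|\mathbf X\|_{[0,t]}$ is below a small constant, we have $\tau>t$, and (R2) applies to the system with $g$ adjoined. By (R1), the complementary event has probability $O(t^\infty)$. Take expectations and use scaling.

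(2) Let $c_w$ be the part of $c$ of least weight. The leading term of $\mathcal E(c^2)$ is $t^{2w}\,\mathbb E\,c_w(\mathbf X_1)^2$. Suppose it vanishes. By scaling and the support statement in (R1), $c_w$ annihilates every product $\prod_j\exp(t_j(e_0+v_j))$ with $t_j>0$ and $v_j\in\mathbb R^n$. Differentiating once in each $t_j$ at zero shows that $c_w$ annihilates $(e_0+v_1)\otimes\cdots\otimes(e_0+v_k)$. These tensors span level $k$. So $c_w=0$, a contradiction. ∎

**Proof of Lemma 4.2.** *Step 1: waves.* Call $\lambda^\mu e^{\mathrm i\lambda\omega t}u_\lambda(t)$ a *wave* of order $\mu$, frequency $\omega$ and amplitude $u$ if two conditions hold. First, $u_\lambda\to u$ in $C^\infty[0,1]$. Second, $u_\lambda$ and all its derivatives are $O(\lambda^{-\infty})$ near $t=0$.

Products of waves are waves. For $\omega\ne0$ there are two further rules.

- Integration from $0$ lowers the order by $1$ and divides the amplitude by $\mathrm i\omega$. This follows from repeated integration by parts.
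- If the wave is supported in $\operatorname{supp}\chi$, then $\mathcal C_e$ lowers its order by $\nu+e$ and multiplies its amplitude by (2.3).

For the second rule, cut off the kernel smoothly outside $[-1,1]$. Its Fourier transform becomes smooth, and differs from (2.3) at infinity by a rapidly decreasing function. The transforms of the $u_\lambda$ are uniformly rapidly decreasing, so dominated convergence applies. Near $t=0$, the kernel is smooth on the support of the wave, and we integrate by parts.

*Step 2: the symbols of words.* Put $\zeta_l=\mathrm i\omega_l$. For a set $S$ of labels, let $\zeta_S$ and $\omega_S$ denote the sums over $S$. For a reduced word $I=i_10^{p_1}\cdots i_k0^{p_k}$ and a set $P$ of $k$ labels, define
$$\rho_I(P)=\sum_{(l_1,\dots,l_k)}\ \prod_{j=1}^k c_{l_j}^{i_j}\,(\zeta_{l_1}+\dots+\zeta_{l_j})^{-1-p_j},$$
where the sum runs over the orderings of $P$. By Step 1, the polarization of $\mathbf x^I$ in $(h_l)_{l\in P}$ is a wave of order $-k\nu-|I|$, with amplitude
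$$c_H^k\,\chi^k\,\rho_I(P)\prod_{l\in P}|\omega_l|^{-\nu}.$$

For fixed $P$, the functions $\rho_I(P)$ of $(c_l,\zeta_l)_{l\in P}$ are linearly independent. Indeed, for $\operatorname{Re}\zeta_l>0$, the function $\rho_I(P)$ is the Laplace transform of a function on $(-\infty,0)^k$. On the sector $s_{l_1}<\dots<s_{l_k}<s_{l_{k+1}}:=0$, that function equals
$$\prod_jc^{i_j}_{l_j}\,\frac{(s_{l_{j+1}}-s_{l_j})^{p_j}}{p_j!}.$$
Distinct words give distinct monomials here.

*Step 3: the leading term.* Suppose some coefficient is nonzero. Attach the number $|I|-1$ to $\gamma_I$ and the number $|I|+|J|+e$ to $\kappa_{IJe}$. Let $d$ be the least number attached to a nonzero coefficient. The polarization of $\mathcal G$, multiplied by $\lambda^{(r-1)\nu+d}$, converges to a nonzero multiple of $\int\chi^rS\,dt$, where
$$\begin{aligned}S={}&-\sum_i|\omega_i|^\nu\,\zeta_i\sum_I\big(c_i\cdot\gamma_I(t)\big)\,\rho_I(\{i\}^c)\\&+\sum_{\{(i,P),(j,Q)\}}\frac{|\omega_i|^\nu|\omega_j|^\nu}{|\omega_{\{j\}\cup Q}|^{\nu}}\sum_{I,J,e}\big(c_i^\top\kappa_{IJe}(t)c_j\big)\,(\nu)_e\,\zeta_{\{j\}\cup Q}^{-e}\;\rho_I(P)\rho_J(Q).\end{aligned}$$
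Only coefficients with attached number $d$ appear. In the second line, the sets $\{i\},P,\{j\},Q$ partition the labels, and $P$ and $Q$ are nonempty. By the symmetry of (4.2), the two orderings of $\{(i,P),(j,Q)\}$ contribute equally, which cancels the factor $\frac12$. Since $\chi$ is arbitrary, $S=0$.

*Step 4: separation.* On the hyperplane $\sum\omega_l=0$, two nonempty proper subsums are proportional only if their index sets are equal or complementary. As $r\ge3$, the $\omega_i$ are pairwise non-proportional. Each $\omega_{\{j\}\cup Q}$ is non-proportional to all of them, since its index set and the complement both have at least two elements.

The three linear forms in a term of the second line determine $\{(i,P),(j,Q)\}$. Hence Lemma 2.3 shows that each inner sum in $S$ vanishes separately.

In the first line, $(\zeta_l)_{l\ne i}$ are independent coordinates on the hyperplane. In the second, so are $(\zeta_l)_{l\in P\cup Q}$ together with $\zeta_{\{j\}\cup Q}$. By Step 2 and $(\nu)_e\ne0$, every coefficient with attached number $d$ vanishes. This contradicts the choice of $d$. ∎

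**Proof of Lemma 4.3.** We use a Wronskian degree count of the kind familiar from Padé approximation.

The space of solutions is stable under $\partial_1+\partial_2+\partial_3$, under taking homogeneous parts, and under relabelling $1,2,3$. Suppose it is nonzero. Then it contains a nonzero solution that is translation invariant, is homogeneous of some degree $d$, and is an eigenvector of the transposition $(12)$.

For $\{i,j,k\}=\{1,2,3\}$, write
$$b_i=\sum_{e+f=d}c^i_{ef}\,\frac{(t_i-t_j)^e}{e!}\,\frac{(t_i-t_k)^f}{f!}.$$
On the plane $\omega_1+\omega_2+\omega_3=0$, define
$$R_i=\sum_{e+f=d}c^i_{ef}\,\omega_j^{-e-1}\omega_k^{-f-1},\qquad \varphi_i=|\omega_i|^\nu R_i .$$

We claim that $\varphi_i-\varphi_j$ has no pole at $\omega_k=0$. For $t_j<t_i$, set
$$g=\frac{(t_i-t_j)^\nu D_{ij}b_i}{\Gamma(\nu+1)}=-\frac{(t_i-t_j)^\nu D_{ji}b_j}{\Gamma(\nu+1)} .$$
Take $\omega_j,\omega_k>0$ and integrate $g\,e^{\omega\cdot t}$ modulo translations. The first expression for $g$ shows that the integral over $\{t_j<t_i,\ t_k<t_i\}$ is $|\omega_j|^{-\nu}R_i$. The second shows that the integral over $\{t_k<t_j<t_i\}$ is $|\omega_i|^{-\nu}R_j$.

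The difference is the integral over $\{t_j<t_k<t_i\}$. It is analytic throughout $\omega_i<0<\omega_j$, because
$$\omega\cdot t=\omega_i(t_i-t_k)+\omega_j(t_j-t_k).$$
Exchanging $i$ and $j$ covers the other ray of $\omega_k=0$. This proves the claim.

Now restrict to $\omega=(1-z,-1-z,2z)$. The Wronskian of $\varphi_1,\varphi_2,\varphi_3$ in $z$ has the form $|\omega_1\omega_2\omega_3|^\nu w(z)$. Here $w$ is rational, with poles only at $0$ and $\pm1$.

At the zero of $\omega_k$, the functions $\varphi_i$, $\varphi_i-\varphi_j$ and $\varphi_k$ have orders at least $-d-1$, $0$ and $\nu$. So $w$ has a pole of order at most $d+4$ there. At infinity, each $\varphi_i$ is $z^{\nu-d-2}$ times an analytic function of $1/z$. So $w=O(z^{-3d-12})$.

The eigenvector property gives
$$\varphi_2(z)=\epsilon\,\varphi_1(-z),\qquad \varphi_3(z)=\epsilon\,\varphi_3(-z),$$
with one sign $\epsilon$. If $\epsilon=1$, then $\varphi_1-\varphi_2$ vanishes at $0$. If $\epsilon=-1$, then $R_3$ vanishes at $0$. In either case the pole of $w$ at $0$ has order at most $d+3$. The total pole order is then at most $3d+11$, which forces $w=0$.

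The $\varphi_i$ are therefore linearly dependent on an interval. By Lemma 2.3, some $R_i$ is zero, and so is $b_i$. Since each $D_{ji}$ is invertible, all three polynomials vanish. This is a contradiction. ∎

**Proof of Lemma 6.1.** Changes in $a$ are controlled by the first derivative, so we fix $a$. Stack the $\sigma_I$ into a matrix $S$, so that $K=SS^\top$. Rotate $S$ so that its columns $s_j$ are orthogonal. Rotate $S'$ so that $S^\top S'$ is symmetric and positive semidefinite.

Put $\Delta=S'-S$ and $U=S'+S$. Then $\Delta^\top U$ is symmetric and $U^\top U\ge\Delta^\top\Delta$. Therefore
$$2|K'-K|^2=\operatorname{tr}(U^\top U\Delta^\top\Delta)+\operatorname{tr}\big((\Delta^\top U)^2\big)\ge|\Delta|^4/n .\tag{B.1}$$
This estimate is standard in low-rank optimization [13].

Let $g_j$ be the columns of $\nabla f(S)$. Since $f$ is even in each column, $|g_j|\le C\|f\|_{C^2}|s_j|$. Infinitesimal rotation invariance gives $s_i\cdot g_j=s_j\cdot g_i$. Let $\Pi$ be the orthogonal projection onto the span of the $s_j$, and set
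$$M_0=\sum_{s_j\ne0}\frac{g_js_j^\top}{|s_j|^2},\qquad M=M_0+M_0^\top-\Pi M_0 .$$
Then $M$ is symmetric, $|M|\le C\|f\|_{C^2}$, and $\nabla f(S)=MS$. Taylor's formula gives
$$f(S')-f(S)=\tfrac12\big\langle M,\;K'-K-\Delta\Delta^\top\big\rangle+O\big(\|f\|_{C^2}|\Delta|^2\big).$$
The claim follows from (B.1). ∎
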